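# HOW MUCH OF THE LOSS MUST A MINIMAX ESTIMATOR OF A MULTIVARIATE NORMAL MEAN KNOW?

Claude

*Autonomous unpublished manuscript*

> The Bayes estimator of a $p$-variate normal mean is the same for every quadratic loss, but Berger's minimax approximation to it is fitted to the loss matrix. For a given normal prior, we ask how large a catalogue of estimators must be if every loss with prescribed Bayes importances is to find in it a minimax member with small Bayes risk. When the prior covariance is at least a fixed multiple of the sampling covariance, the least excess Bayes risk attainable with $e^B$ estimators is given, up to an explicit error, by the reverse water-filling formula of rate-distortion theory. The error is negligible relative to the total importance when that total is carried by $o(p)$ directions, each with a vanishing share. When the importances differ by at most a factor $K$, and the prior covariance is $a$ times the sampling covariance, there is instead a threshold. As $p\to\infty$, one estimator recovers asymptotically all of the Bayes improvement if $K\le 2+1/a$. For larger $K$ this takes $\exp\{\Theta(p^2)\}$ estimators.

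*Key words and phrases.* Minimax, normal mean, incompletely specified loss, Bayes risk, rate distortion, transportation inequality.

## 1. Introduction

Let $X\sim\mathcal N_p(\theta,\Sigma)$, where $p\ge3$ and $\Sigma$ is known and positive definite. For a nonnegative definite matrix $Q\neq0$, the risk of an estimator $\delta$ is
$$R_Q(\theta,\delta)=E_\theta\{(\delta(X)-\theta)'Q(\delta(X)-\theta)\}.$$
The estimator is minimax under $Q$ when this never exceeds $\operatorname{tr}(Q\Sigma)$, the risk of $\delta^0(x)=x$. Berger (1982) proposed choosing among minimax estimators by their Bayes risk $r_Q(\pi,\delta)$ under a prior $\pi=\mathcal N_p(\mu,A)$. The unrestricted optimum is
$$\delta^\pi(x)=x-\Sigma(\Sigma+A)^{-1}(x-\mu),$$
and we call $c_Q(\delta)=r_Q(\pi,\delta)-r_Q(\pi,\delta^\pi)$ the *cost* of $\delta$.

Berger's analysis rests on the spectral decomposition
$$W=(\Sigma+A)^{-1/2}\Sigma Q\Sigma(\Sigma+A)^{-1/2}=\sum_{i=1}^p q_iu_iu_i',\qquad q_1\ge\cdots\ge q_p\ge0. \tag{1.1}$$
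The $q_i$ (his $q_i^*$) are the Bayes *importances*. Their sum $T=\sum q_i$ is the cost of $\delta^0$, and so is the largest possible improvement on it. Building on Bhattacharya (1966), Berger obtained a minimax estimator whose cost, in the diagonal case, is at most $q_1+q_2$. Tan (2015) gave a minimax estimator with cost at most $q_1+\cdots+q_4$ simultaneously over a scale class of priors. Minimaxity is therefore nearly free when $q_1/T$ is small, provided that $Q$ is known.

Both estimators use all of $Q$, while $\delta^\pi$ uses none of it. In his Remark 5, Berger asserts that a minimax estimator has to "depend heavily on $Q$." This paper determines how far that dependence can be reduced.

A *catalogue* is a finite set $\mathcal D$ of estimators, prepared with knowledge of $\Sigma$, $\mu$ and $A$. A user with loss matrix $Q$ takes the best member that is minimax under $Q$. For a class $\mathcal Q$ of loss matrices and $B\ge0$, define
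$$C(\mathcal Q,B)=\inf_{|\mathcal D|\le e^B}\ \sup_{Q\in\mathcal Q}\ \min\{c_Q(\delta):\delta\in\mathcal D,\ \delta\text{ minimax under }Q\}, \tag{1.2}$$
where an empty minimum is infinite. This is the cost of minimaxity when only $B/\log 2$ bits about $Q$, coded in the best way, may be used. Our main class is $\mathcal Q(q)$, the set of all $Q$ with importances $q=(q_1,\dots,q_p)$. In it only the directions $u_i$ are unknown.

Let $\tau\in(0,q_1]$ and $D(B)$ be defined by
$$\frac p2\sum_{i=1}^p\log^+\frac{q_i}{\tau}=B,\qquad D(B)=\sum_{i=1}^p\min(q_i,\tau), \tag{1.3}$$
and put
$$\rho=(pT)^{-1/2}\sum_{i=1}^p\sqrt{q_i}.$$
The main result (Theorems 1 and 2) is that, if $A\ge a\Sigma$ with $0<a\le1$, then for all $p$, $q$ and $B$,
$$D(B)-8a^{-1/2}\rho T\ \le\ C(\mathcal Q(q),B)\ \le\ D(B)+34\rho T+12q_1. \tag{1.4}$$
The lower bound places no restriction on the form of the estimators. By the Cauchy–Schwarz inequality, for every $k$,
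$$\rho\le\sqrt{k/p}+\Big(T^{-1}\sum_{i>k}q_i\Big)^{1/2}.$$
Thus $\rho$ is small when a small proportion of the directions carries most of the importance. Widely spread spectra are the situation for which Berger's estimator was designed.

Formula (1.3) is the reverse water-filling formula for coding independent normal variables with variances $q_i$ at total rate $B/p$; see Cover and Thomas (2006, Section 10.3). The source coding theorem does not give the lower bound in (1.4), however. A small cost says nothing by itself about $Q$, since $\delta^\pi$ has zero cost for every $Q$. The obstruction has to be extracted from the constraint on the risk function.

EXAMPLE 1. Suppose that $k$ importances equal 1 and the others vanish. This occurs when $\Sigma=A=I_p$ and $Q$ is twice a projection of rank $k$, so that the user cares about $k$ linear combinations of the $\theta_i$. Let $k\to\infty$ and $k/p\to0$. With $Q$ known, a minimax estimator can retain a fraction of the Bayes improvement that tends to one. By (1.4), the smallest catalogue that guarantees a fixed fraction $\alpha\in(0,1)$ has
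$$(1-\alpha)^{-(1+o(1))kp/2}$$
members. With $\exp\{o(kp)\}$ members, the guaranteed fraction tends to zero.

Nearly equal importances behave quite differently. For $A=a\Sigma$ and $q_1\le Kq_p$, Theorem 3 finds the exact limiting cost for all catalogues of size $\exp\{o(p^2)\}$. It is the same as the cost for a single estimator, and it vanishes precisely when $K\le2+1/a$.

The closest earlier work concerns one estimator that improves on $\delta^0$ under a whole class of losses, which is the setting $B=0$. See Brown (1975) and Shinozaki (1980), and the conditions of Bock (1975) for spherically symmetric estimators. Matsuda (2022) obtains adaptation to a quadratic loss in a multivariate sequence model, where one loss matrix acts on many rows. Zhu and Lafferty (2014) limit the number of bits in the *estimate*, whereas here the data and the estimate are unrestricted. We know of no earlier result on the trade-off (1.2) between the size of a catalogue and its cost.

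Section 2 constructs the catalogues, and Section 3 shows that they cannot be substantially improved. Section 4 discusses consequences and limitations. Two proofs are deferred to the Appendix.

## 2. The Catalogue

Write $|v|_W^2=v'Wv$, and let $\|\cdot\|$ be the operator norm. Set
$$Z=(\Sigma+A)^{-1/2}(X-\mu),\qquad \nu=(\Sigma+A)^{-1/2}(\theta-\mu),\qquad S=(\Sigma+A)^{-1/2}\Sigma(\Sigma+A)^{-1/2}.$$
Then $Z\sim\mathcal N_p(\nu,S)$ given $\theta$, and $Z\sim\mathcal N_p(0,I)$ marginally. Every estimator can be written as
$$\delta(X)=X-\Sigma(\Sigma+A)^{-1/2}h(Z),$$
and we identify $\delta$ with $h$. We also identify $Q$ with $W$ through (1.1).

The posterior mean $\delta^\pi$ corresponds to $h(z)=z$, so
$$c_Q(\delta)=E|h(Z)-Z|_W^2,\qquad Z\sim\mathcal N_p(0,I). \tag{2.1}$$
If $E_\theta|h(Z)|^2<\infty$, expanding the loss gives
$$R_Q(\theta,\delta)-\operatorname{tr}(Q\Sigma)=E_\theta\{|h(Z)|_W^2-2h(Z)'WS^{-1}(Z-\nu)\}. \tag{2.2}$$
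For Lipschitz $h$ with Jacobian $\nabla h$, the identity of Stein (1981) turns this into
$$R_Q(\theta,\delta)-\operatorname{tr}(Q\Sigma)=E_\theta\{|h(Z)|_W^2-2\operatorname{tr}(W\nabla h(Z))\}. \tag{2.3}$$

The building block is a shrinkage rule of a familiar type; compare Berger (1976) and Tan (2015). What matters here is that it needs only a rough upper bound for the loss matrix. For a positive definite $n\times n$ matrix $U$, define
$$h_U(z)=\min\Big\{1,\frac{3}{2z'Uz}\Big\}z\quad\text{if }\|U\|\le\tfrac18,\qquad h_U\equiv0\quad\text{otherwise}.$$
This function is bounded and Lipschitz.

LEMMA 1. *Suppose that $0\le V\le U$, $\operatorname{tr}V=1$ and $\operatorname{tr}U\le3/2$. Then $|h_U|_V^2\le2\operatorname{tr}(V\nabla h_U)$ almost everywhere. Moreover, for $Z\sim\mathcal N_n(0,I)$,*
$$E|h_U(Z)-Z|_V^2\le8\|U\|.$$

PROOF. Both claims are immediate if $\|U\|>1/8$. Otherwise put $y=z'Uz$. Where $y<3/2$,
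$$|h_U|_V^2-2\operatorname{tr}(V\nabla h_U)=z'Vz-2<0.$$
Where $y>3/2$, use $z'UVz\le|Uz||Vz|\le\|U\|y$ to obtain
$$|h_U|_V^2-2\operatorname{tr}(V\nabla h_U)=\frac3{2y}\Big\{\frac{3z'Vz}{2y}-2+\frac{4z'UVz}{y}\Big\}\le\frac3{2y}\Big\{\frac32-2+4\|U\|\Big\}\le0.$$
Next, since $\operatorname{tr}U\le 3/2$,
$$|h_U(z)-z|_V^2\le(y-3/2)_+^2/y\le\tfrac23(y-\operatorname{tr}U)^2.$$
The right side has expectation $\frac43\operatorname{tr}U^2\le2\|U\|$. □

Two covering bounds are needed.

LEMMA 2. (i) *For $1\le k\le n$ there is a set $\mathcal U_{n,k}$ of positive definite $n\times n$ matrices, with*
$$\log|\mathcal U_{n,k}|\le\tfrac12nk\log(n/k)+6nk,$$
*that has the following property. For each $V\ge0$ of trace 1 and rank at most $k$, some $U\in\mathcal U_{n,k}$ satisfies $V\le U$, $\operatorname{tr}U\le3/2$ and $\|U\|\le\frac32\|V\|$.*

(ii) *For $0<\sigma<1$ there is a set of at most $p^5\sigma^{-p}$ unit vectors in $\mathbb R^p$ such that each unit vector $u$ satisfies $(u'v)^2\ge1-\sigma^2$ for some $v$ in the set.*

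PROOF. See Appendix. □

The main construction has two stages. Most of the budget is spent on locating a subspace close to the important directions, with more precision for larger $q_i$. The remainder describes the loss within that subspace. No shrinkage is done outside the subspace, so errors at the first stage affect the cost but not minimaxity.

THEOREM 1. *Let $A$ be any nonnegative definite matrix.*

(i) *For $1\le k\le p$ there is a catalogue $\mathcal D$ with $\log|\mathcal D|\le\frac12kp\log(p/k)+6kp$ that contains, for every $Q$ of rank at most $k$, a minimax estimator of cost at most $12q_1$. In particular, $e^{6p^2}$ estimators suffice for all $Q$.*

(ii) *For every $q$ and $B\ge0$, with $\varepsilon_i=(24i+10\log p)/p$,*
$$C(\mathcal Q(q),B)\le\sum_{i=1}^p\min(q_i,\tau e^{\varepsilon_i})+12q_1\le D(B)+34\rho T+12q_1. \tag{2.4}$$

PROOF. For (i), take the functions $h_U$ with $U\in\mathcal U_{p,k}$. Apply Lemma 1 to $V=W/T$, and use (2.1) and (2.3).

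For (ii), the indices with $q_i>\tau e^{\varepsilon_i}$ form an initial segment $1,\dots,m$. If $m=0$, the catalogue $\{\delta^0\}$ gives the first inequality in (2.4).

Suppose that $m\ge1$. For $i\le m$, put $\sigma_i^2=\tau e^{\varepsilon_i}/q_i$, and let $\mathcal V_i$ be the set in Lemma 2(ii) for $\sigma_i$. For each $(v_1,\dots,v_m)\in\prod\mathcal V_i$, fix a $p\times m$ matrix $H$ with orthonormal columns whose range contains all the $v_i$. The catalogue consists of the functions
$$h(z)=Hh_U(H'z),\qquad U\in\mathcal U_{m,m}. \tag{2.5}$$
The logarithm of its size is at most
$$\sum_{i\le m}\Big\{5\log p+\frac p2\log\frac{q_i}\tau-\frac{p\varepsilon_i}2\Big\}+6m^2\le B-6m(m+1)+6m^2\le B.$$

Given $W=\sum q_iu_iu_i'$, choose $v_i\in\mathcal V_i$ with $(u_i'v_i)^2\ge1-\sigma_i^2$, and take the corresponding $H$. Then
$$T_H:=\operatorname{tr}(H'WH)\ge\sum_{i\le m}q_i(1-\sigma_i^2)=T-\sum_{i=1}^p\min(q_i,\tau e^{\varepsilon_i})>0.$$
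Put $V=H'WH/T_H$ and choose $U$ by Lemma 2(i). For the function (2.5), the integrand in (2.3) is $T_H\{|h_U|_V^2-2\operatorname{tr}(V\nabla h_U)\}$, evaluated at $H'Z$. Lemma 1 therefore shows that the estimator is minimax.

Marginally, $(I-HH')Z$ has mean zero and is independent of $H'Z$. Hence the cost is
$$T_H\,E|h_U(H'Z)-H'Z|_V^2+(T-T_H)\le12\,T_H\|V\|+T-T_H\le12q_1+T-T_H.$$
This proves the first inequality in (2.4).

For the second, note that
$$\min(q_i,\tau e^{\varepsilon_i})-\min(q_i,\tau)\le(1-e^{-\varepsilon_i})q_i\le\varepsilon_iq_i.$$
Because $iq_i\le T$,
$$\sum q_i\,\frac ip\le\sum q_i\sqrt{\frac ip}\le\sqrt{\frac Tp}\sum\sqrt{q_i}=\rho T.$$
Also $(\log p)/p\le p^{-1/2}\le\rho$. Thus $\sum\varepsilon_iq_i\le34\rho T$. □

## 3. Optimality of the Catalogue

The lower bound holds under a weaker requirement than minimaxity. For $M\ge0$, define $C_M(\mathcal Q,B)$ as in (1.2), with minimaxity replaced by
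$$\sup_\theta R_Q(\theta,\delta)\le\operatorname{tr}(Q\Sigma)+MT. \tag{3.1}$$
Thus $C_M\le C_0=C$.

THEOREM 2. *Suppose that $A\ge a\Sigma$ with $0<a\le1$, and let $\kappa=4\{(1+M)/a\}^{1/2}$. For every $q$ and $B\ge0$,*
$$C_M(\mathcal Q(q),B)\ge\sum_{i=1}^p\Big\{\sqrt{\min(q_i,\tau)}-\kappa\sqrt{T/p}\Big\}_+^2\ge D(B)-2\kappa\rho T. \tag{3.2}$$

The idea is as follows. Condition (3.1) keeps the bias small in the direction $u_i$ at *every* parameter value, including values chosen to depend on $u_i$. If the user's choice from the catalogue reveals little about $u_i$, a parameter can be well aligned with $u_i$ and still have the prior distribution, given that choice. At such a parameter, an estimator close to $\delta^\pi$ has a large bias along $u_i$. The next two lemmas supply the bias bound and the aligned parameter.

LEMMA 3. *Suppose that $A\ge a\Sigma$ with $a>0$. Put $s=1/(1+a)$ and $\gamma=\sqrt{1-s}$. Let $h$ satisfy (3.1) and $\sup_\theta E_\theta|h(Z)|^2<\infty$. With $\xi\sim\mathcal N_p(0,I)$, define $b(y)=Eh(\gamma y+\sqrt s\,\xi)$. Then, for all $y\in\mathbb R^p$,*
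$$|b(y)|_W^2\le E\big|h(\gamma y+\sqrt s\,\xi)-\xi/\sqrt s\,\big|_W^2\le(1+a+M)T. \tag{3.3}$$

PROOF. The assumption on $A$ gives $S\le sI$. Write $\sqrt s\,\xi=\zeta_1+\zeta_2$, where $\zeta_1\sim\mathcal N_p(0,sI-S)$ and $\zeta_2\sim\mathcal N_p(0,S)$ are independent. Apply (2.2) and (3.1) at $\nu=\gamma y+\zeta_1$, and average over $\zeta_1$. Since $E(S^{-1}\zeta_2\mid\xi)=\xi/\sqrt s$, the result is
$$E\{|h|_W^2-2h'W\xi/\sqrt s\}\le MT,$$
with $h$ evaluated at $\gamma y+\sqrt s\,\xi$. Adding $E|\xi/\sqrt s|_W^2=(1+a)T$ gives the second inequality in (3.3). The first is Jensen's inequality. □

We use the dimensional form of Talagrand's transportation inequality, as stated in Theorem 2.1 of Bai, Wu and Özgür (2020); see also Bakry, Bolley and Gentil (2012). Let $Y$ have a density on $\mathbb R^p$, a finite second moment and differential entropy $\mathcal H(Y)$. Let $\mathcal H_0$ be the entropy of $\mathcal N_p(0,I)$. The inequality says that the optimal quadratic coupling of $Y$ with $\eta\sim\mathcal N_p(0,I)$ satisfies
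$$E|Y-\eta|^2\le E|Y|^2+p-2p\exp\{(\mathcal H(Y)-\mathcal H_0)/p\}. \tag{3.4}$$
By the theorem of Brenier (1991), $\eta$ is a function of $Y$ in this coupling.

LEMMA 4. *Let $g_1,\dots,g_p$ be independent $\mathcal N_p(0,I)$ vectors, and let $J$ be a function of them with at most $e^B$ values. There are numbers $\beta_i\ge0$ with $\sum\beta_i\le B$, and $\mathcal N_p(0,I)$ vectors $\eta_i$, each independent of $J$, such that*
$$E\,g_i'\eta_i\ge pe^{-\beta_i/p}.$$

PROOF. Let $\beta_i=\mathcal H_0-\mathcal H(g_i\mid J)$, the mutual information between $g_i$ and $J$. By independence of the $g_i$ and subadditivity of conditional entropy, $\sum\beta_i$ is at most the mutual information between $(g_1,\dots,g_p)$ and $J$. The latter is at most $B$.

For each value $j$ of positive probability, apply (3.4) to the law of $g_i$ given $J=j$. On $\{J=j\}$, let $\eta_i$ be the resulting function of $g_i$. Then $\eta_i$ is standard normal given each $j$, and
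$$E(g_i'\eta_i\mid J=j)\ge p\exp[\{\mathcal H(g_i\mid J=j)-\mathcal H_0\}/p].$$
Average over $j$ and apply Jensen's inequality. □

PROOF OF THEOREM 2. *Step 1: a random loss.* Take a catalogue $h_1,\dots,h_N$ with $N\le e^B$. We may assume that every $Q\in\mathcal Q(q)$ has a member satisfying (3.1), since otherwise the catalogue has infinite cost. Let $J=J(W)$ index the cheapest such member, with ties broken by the smallest index. Risk and cost are lower semicontinuous in $W$ by Fatou's lemma, so $J$ is measurable.

We may also assume that $\sup_\theta E_\theta|h_j(Z)|^2<\infty$ for each $j$. To see this, project $h_j$ onto the sum of the ranges of those $W$ for which $J(W)=j$. This leaves its loss unchanged for each such $W$. Finitely many of the ranges span the sum, and (3.1) bounds $E_\theta|h_j|_W^2$ for each of them.

Let $g_1,\dots,g_p$ be as in Lemma 4. Obtain $u_1,\dots,u_p$ from them by Gram–Schmidt orthonormalization, and put $W=\sum q_iu_iu_i'$. Define
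$$\Psi_j=E\{(Z-h_j(Z))(Z-h_j(Z))'\},\quad Z\sim\mathcal N_p(0,I),\qquad\text{and}\qquad d_i=E\,u_i'\Psi_Ju_i.$$
By (2.1), the largest cost over $\mathcal Q(q)$ is at least
$$E\operatorname{tr}(W\Psi_J)=\sum q_id_i. \tag{3.5}$$
Fix $i$ with $q_i>0$. Write $u=u_i$, $g=g_i$ and $\eta=\eta_i$, the last being supplied by Lemma 4.

*Step 2: an upper bound for a correlation.* Let $b_j$ be the function in Lemma 3 for $h_j$, and set
$$\bar b_j=Eb_j(\eta),\qquad e_j(y)=y-\{b_j(y)-\bar b_j\}/\gamma.$$
Take $\xi\sim\mathcal N_p(0,I)$ independent of everything else, and put $Z=\gamma\eta+\sqrt s\,\xi$. Conditional expectation given $\eta$ multiplies a Hermite polynomial of degree $n$ in $Z$ by $\gamma^n$. This gives the inequality of Gebelein (1941),
$$\operatorname{Var}E\{f(Z)\mid\eta\}\le\gamma^2\operatorname{Var}f(Z).$$
Apply it to $f(z)=v'(z-h_j(z))$ for fixed $v$. Here $E\{f(Z)\mid\eta\}=\gamma v'e_j(\eta)-v'\bar b_j$, and so
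$$E\,e_j(\eta)e_j(\eta)'\le\Psi_j.$$

Let $\Gamma_j=E(uu'\mid J=j)$, with Moore–Penrose inverse $\Gamma_j^+$. Given $J=j$, the vector $u$ lies almost surely in the range of $\Gamma_j$, and $\eta$ is standard normal. By the Cauchy–Schwarz inequality,
$$E\{u'e_j(\eta)\mid J=j\}\le\{E(u'\Gamma_j^+u\mid J=j)\}^{1/2}\{E\,e_j(\eta)'\Gamma_je_j(\eta)\}^{1/2}\le\{p\operatorname{tr}(\Gamma_j\Psi_j)\}^{1/2}.$$
Averaging over $j$ gives
$$E\,u'e_J(\eta)\le\sqrt{pd_i}. \tag{3.6}$$

*Step 3: a lower bound for the same correlation.* The variable $u'g$ has the $\chi_{p-i+1}$ distribution. Its variance is at most 1, so its mean is at least $\sqrt{p-i}$. Hence
$$E|u-g/\sqrt p|^2\le2-2\sqrt{1-i/p}\le2i/p.$$
Lemma 4 and the Cauchy–Schwarz inequality now yield
$$E\,u'\eta\ge\sqrt p\,e^{-\beta_i/p}-\sqrt{2i}.$$

Replacing $g_i$ by $-g_i$ changes the sign of $u$ and leaves $W$ unchanged. Therefore $E(u\mid J)=0$, and $E\,u'\bar b_J=0$. Since (3.3) holds for every $y$, it holds at $y=\eta$, despite the dependence between $\eta$ and $W$. Thus $q_i\{u'b_J(\eta)\}^2\le(1+a+M)T$. Combining these facts,
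$$E\,u'e_J(\eta)\ge\sqrt p\,e^{-\beta_i/p}-\sqrt{2i}-\gamma^{-1}\{(1+a+M)T/q_i\}^{1/2}. \tag{3.7}$$

Compare (3.6) with (3.7), and multiply by $\sqrt{q_i/p}$. We have $iq_i\le T$, and $\sqrt2+\{(1+a+M)(1+a)/a\}^{1/2}\le\kappa$ because $a\le1$. It follows that
$$\sqrt{q_id_i}\ge\sqrt{q_i}\,e^{-\beta_i/p}-\kappa\sqrt{T/p}. \tag{3.8}$$

*Step 4: allocation of the information.* The function $F(x)=(e^{x/2}-\kappa\sqrt{T/p})_+^2$ is convex, nondecreasing and differentiable. For $q_i>0$, put
$$x_i=\log q_i-2\beta_i/p,\qquad x_i^*=\log\min(q_i,\tau).$$
By (3.8), the quantity (3.5) is at least $\sum F(x_i)$. If $x_i^*<\log\tau$, then $x_i\le x_i^*$. In all cases, therefore,
$$F(x_i)-F(x_i^*)\ge F'(x_i^*)(x_i-x_i^*)\ge F'(\log\tau)(x_i-x_i^*).$$
By (1.3), $\sum(x_i-x_i^*)=(2/p)(B-\sum\beta_i)\ge0$. This proves the first inequality in (3.2). The second follows from $(x-y)_+^2\ge x^2-2xy$ for $x,y\ge0$, together with $\sqrt{T/p}\sum\sqrt{q_i}=\rho T$. □

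Theorems 1 and 2 give (1.4) and the following consequence.

COROLLARY 1. *Consider a sequence of problems with $A\ge a\Sigma$ for a fixed $a>0$, with $\rho\to0$ and $q_1/T\to0$. Then*
$$\sup_{B\ge0}\frac{|C(\mathcal Q(q),B)-D(B)|}{T}\to0.$$
*The same holds for $C_M$ whenever $M\rho^2\to0$.*

EXAMPLE 1 (*continued*). Here $T=k$, $\rho=\sqrt{k/p}$ and $D(B)=ke^{-2B/(kp)}$. Corollary 1 gives the claims made in Section 1.

The theorems also determine the price of an additive guarantee like Berger's. Let $B^*$ be the logarithm of the size of the smallest catalogue that guarantees minimaxity with cost at most 13. For all $1\le k\le p$,
$$B^*=\frac{kp}2\log\min\Big(k,\frac pk\Big)+O(kp),$$
where the constant depends only on $a$. One upper bound comes from Theorem 1(i). The other comes from (2.4) with $\tau=e^{-\varepsilon_k}/k$, since $\varepsilon_k\le28$. For the lower bound, (3.2) forces
$$e^{-B^*/(kp)}\le\sqrt{13/k}+\kappa\sqrt{k/p}.$$

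EXAMPLE 2. For a positive definite loss, take $q_i=1/i$, with $A\ge a\Sigma$ for fixed $a$. Then $T\sim\log p$ and $\rho=O(1/\sqrt{\log p})$. If $B=p^{1+\alpha}$ with $0<\alpha<1$, then (1.3) gives $1/\tau\sim2p^\alpha$ and $T-D(B)\sim\alpha\log p$. The best catalogue of $\exp(p^{1+\alpha})$ estimators therefore guarantees, in the limit, exactly the fraction $\alpha$ of the Bayes improvement.

It remains to consider importances of comparable size, for which $\rho$ is not small. Let $\mathcal K_p$ be the class of all $Q$ with $q_1\le Kq_p$, normalized by $T=1$.

THEOREM 3. *Fix $a>0$ and $K>1$, and let $A=a\Sigma$. For every sequence $0\le B_p=o(p^2)$,*
$$\lim_{p\to\infty}C(\mathcal K_p,B_p)=\Big\{1-\frac{2(1+a)}{1+Ka}\Big\}_+^2. \tag{3.9}$$
*On the other hand, $C(\mathcal K_p,6p^2)\le12K/p$.*

PROOF. See Appendix. □

The limit (3.9) is zero exactly when $K\le2+1/a$. In that case one estimator serves the whole class at vanishing cost. For larger $K$, improving on the best single estimator by any fixed amount requires $e^{cp^2}$ estimators for some $c>0$, and $e^{6p^2}$ estimators make the cost vanish.

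## 4. Concluding Remarks

REMARK 1. The proof of Theorem 2 bounds the *average* cost over uniformly distributed eigenvectors. The obstruction is therefore not caused by a few exceptional losses. Randomized estimators do not help, since the loss is convex.

REMARK 2. Berger's Remark 6 suggests compromising between the Bayes and minimax rules by tolerating a larger maximum risk. Under the conditions of Corollary 1, tolerating an excess of any fixed multiple of $T$ leaves the first-order trade-off unchanged.

Taking $B=0$ in Theorem 2 covers estimators that do not depend on $Q$ at all, such as the robust Bayes estimator of Berger (1980). Suppose that $A\ge a\Sigma$ with $0<a\le1$, and that such an estimator has cost at most $(1-\alpha)T$ throughout $\mathcal Q(q)$, where $\alpha>0$. Then
$$\sup_{Q\in\mathcal Q(q)}\ \sup_\theta\ \{R_Q(\theta,\delta)-\operatorname{tr}(Q\Sigma)\}\ge\Big(\frac{a\alpha^2}{64\rho^2}-1\Big)T.$$

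REMARK 3. The assumption $A\ge a\Sigma$ cannot be dropped from (1.4), and the factor $a^{-1/2}$ has the correct order. The construction for Theorem 3 uses only the condition $q_1\le KT/p$. Apply it with $A=a\Sigma$, $K=2+1/a$, and the importances of Example 1 with $k=\lceil p/K\rceil$. It gives $C(\mathcal Q(q),0)=o(T)$, while $D(0)=T$ and $\rho\to K^{-1/2}<\sqrt a$. Hence the constant 8 in (1.4) cannot be replaced by 1.

REMARK 4. Theorem 1(i) keeps the order of Berger's bound $q_1+q_2$. No finite catalogue keeps the bound itself, or any strict improvement on $\delta^0$, for every positive definite $Q$.

To see this, take coordinates in which $\Sigma=I$, and let $Q_n=\operatorname{diag}(1,n^{-1},\dots,n^{1-p})$. Some member $\delta$ would be chosen for infinitely many $n$. Minimaxity then gives $E_\theta(\delta_1-\theta_1)^2\le1$ for all $\theta$. With the other coordinates of $\theta$ fixed, one-dimensional admissibility and strict convexity force $\delta_1(x)=x_1$ almost everywhere. Removing this coordinate and repeating the argument gives $\delta=\delta^0$.

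REMARK 5. The bounds (1.4) hold for every spectrum, but they identify the cost to first order only when $\rho$ and $q_1/T$ are small. The exact trade-off for comparable importances and $B$ proportional to $p^2$ is not determined here. The catalogues come from covering arguments, and no claim is made that they can be searched efficiently.

## Appendix. Proofs of Lemma 2 and Theorem 3

PROOF OF LEMMA 2(i). Put $\varepsilon=1/(10\sqrt n)$ and $d=nk$. Among the $n\times k$ matrices of Frobenius norm 1, choose a maximal set whose members are more than $\varepsilon$ apart in operator norm. For each member $\hat L$, place in $\mathcal U_{n,k}$ the matrix
$$U=1.1\,\hat L\hat L'+(0.11/n)I.$$
Its trace is $1.21$.

Given $V$, write $V=LL'$ with $L$ of size $n\times k$, and choose $\hat L$ with $\|L-\hat L\|\le\varepsilon$. Then
$$z'Vz\le(|\hat L'z|+\varepsilon|z|)^2\le1.1|\hat L'z|^2+11\varepsilon^2|z|^2=z'Uz.$$
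Since $\|V\|\ge1/n$, we have $\|\hat L\|\le1.1\|L\|$. Hence $\|U\|\le(1.331+0.11)\|V\|\le\frac32\|V\|$.

To count the members, note that the operator norm balls of radius $\varepsilon/2$ about them are disjoint. They lie in the Frobenius ball of radius $1.05$, whose volume is at most $(2\pi e/d)^{d/2}(1.05)^d$.

An $n\times k$ matrix of independent standard normal entries has expected operator norm at most $\sqrt n+\sqrt k$ (Davidson and Szarek, 2001). By Markov's inequality, the operator norm ball of radius $4\sqrt n$ has Gaussian measure at least $1/2$, and hence volume at least $(2\pi)^{d/2}/2$. By scaling, a ball of radius $\varepsilon/2$ has volume at least $(2\pi)^{d/2}(80n)^{-d}/2$. Therefore
$$|\mathcal U_{n,k}|\le2\big(84\sqrt e\,\sqrt{n/k}\big)^d\le\big(e^6\sqrt{n/k}\big)^d.\qquad\square$$

PROOF OF LEMMA 2(ii). We use random covering, in the manner of Rogers (1963). A spherical cap of angular radius $\psi\le\pi/2$ projects onto a $(p-1)$-dimensional ball of radius $\sin\psi$. The unit sphere has area at most $2p$ times the volume of the unit $(p-1)$-ball. Thus the cap has normalized measure at least $(\sin\psi)^{p-1}/(2p)$.

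Let $\sin\psi=\sigma$, and recall that $\sin(t\psi)\ge t\sigma$ for $0\le t\le1$. A maximal set of points at angular distances at least $\psi/p$ then has at most $(2p/\sigma)^p$ members. A cap of radius $(1-1/p)\psi$ has measure at least $\sigma^{p-1}/(2ep)$.

Place $n=\lfloor p^5\sigma^{-p}\rfloor$ such caps independently and uniformly. The probability that they fail to cover the separated set is at most
$$\exp\Big\{p\log\frac{2p}\sigma-\frac{n\sigma^{p-1}}{2ep}\Big\}\le\exp\Big[\frac1\sigma\Big\{p\log(2p)-\frac{p^5-1}{2ep}\Big\}\Big]<1,$$
since $p\ge3$. When they do cover it, every unit vector is within angle $\psi$ of one of their centers. □

PROOF OF THEOREM 3. The last assertion follows from Theorem 1(i), since $q_1\le K/p$ on $\mathcal K_p$. For (3.9), let $s$ and $\gamma$ be as in Lemma 3, and put $\lambda=2(1+a)/(1+Ka)$.

*Upper bound.* We use a single estimator, and assume only that $q_1\le KT/p$. For fixed $0<\omega<2$, define
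$$\varphi(t)=\frac{\omega}{1+K\max(t-1,a)},\qquad h(z)=\frac1s\,\varphi\Big(\frac{|z|^2}{sp}\Big)z.$$
Here $S=sI$, so $Y=Z/\sqrt s$ is $\mathcal N_p(v,I)$ with $v=\nu/\sqrt s$. Put $w=\varphi^2-4\varphi'/p\ge0$. By (2.3), the difference $\Delta=R_Q(\theta,\delta)-\operatorname{tr}(Q\Sigma)$ satisfies
$$s\Delta=E\{w(|Y|^2/p)\,Y'WY-2T\varphi(|Y|^2/p)\}.$$

Let $N$ be Poisson with mean $|v|^2/2$, so that $|Y|^2$ is distributed as $\chi^2_{p+2N}$. We use the standard noncentral chi-square identities (see Bock, 1975)
$$E\{f(|Y|^2)Y'WY\}=T\,Ef(\chi^2_{p+2N+2})+v'Wv\,Ef(\chi^2_{p+2N+4}),$$
$$|v|^2Ef(\chi^2_{p+2N+4})=E\{2Nf(\chi^2_{p+2N+2})\}.$$
Since $v'Wv\le KT|v|^2/p$, minimaxity follows if, for every integer $n\ge p$ and $t=n/p$,
$$\{1+K(t-1)\}\,Ew(\chi^2_{n+2}/p)\le2E\varphi(\chi^2_n/p). \tag{A1}$$

Now $|\varphi'|\le K\varphi^2/\omega$, so $w\le\{1+4K/(\omega p)\}\varphi^2$. Also $|t\varphi'(t)/\varphi(t)|\le K$, so
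$$\max(x,1/x)^{-K}\le\frac{\varphi(tx)}{\varphi(t)}\le\max(x,1/x)^K\qquad(x>0).$$
Take $x=\chi^2_n/n$ or $x=\chi^2_{n+2}/n$. As $n\to\infty$, $x\to1$ in probability, and each fixed positive or negative moment of $x$ is eventually bounded. Consequently, as $p\to\infty$, uniformly in $n\ge p$,
$$Ew(\chi^2_{n+2}/p)\le(1+o(1))\varphi(t)^2,\qquad E\varphi(\chi^2_n/p)\ge(1-o(1))\varphi(t).$$
Because $\{1+K(t-1)\}\varphi(t)\le\omega<2$, (A1) holds for all large $p$.

By (2.1) and spherical symmetry,
$$\frac{c_Q(\delta)}T=E\Big[\Big\{1-\frac1s\varphi\Big(\frac{|Z|^2}{sp}\Big)\Big\}^2\frac{|Z|^2}p\Big]\to\Big(1-\frac{\omega\lambda}2\Big)^2.$$
The expectation does not depend on $Q$. The infimum of the limit over $0<\omega<2$ is $(1-\lambda)_+^2$.

*Lower bound.* Let $m=\lfloor\sqrt{B_p}\rfloor+1$, so that $m=o(p)$ and $B_p=o(mp)$. Rescaling $Q$ affects neither minimaxity nor the ratio of cost to $T$. We may therefore use Step 1 of the proof of Theorem 2, with $M=0$ and
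$$W=I+(K-1)P,\qquad T=p+(K-1)m,$$
where $P$ projects onto the span of $g_1,\dots,g_m$.

In Lemma 4, some $i\le m$ has $\beta_i\le B_p/m$. For $g=g_i$ and $\eta=\eta_i$, we then have
$$Pg=g,\qquad E|\eta-g|^2\le2p(1-e^{-\beta_i/p})\le2B_p/m.$$
Put $Z=\gamma\eta+\sqrt s\,\xi$, with $\xi$ standard normal and independent of everything else. Write
$$h=h_J(Z),\qquad b=b_J(\eta),\qquad \ell=p^{-1}E\,h'Z.$$
The pair $(\eta,\xi)$ is independent of $J$. Conditioning on $(Z,J)$, and using the Cauchy–Schwarz inequality for the last relation, gives
$$E\,h'\xi=\sqrt s\,p\ell,\qquad E\,b'\eta=E\,h'\eta=\gamma p\ell,\qquad E|h|^2\ge p\ell^2. \tag{A2}$$
As $W\ge I$, the average cost is at least
$$E\operatorname{tr}\Psi_J=E|h-Z|^2\ge p(1-\ell)^2. \tag{A3}$$

Apply the second inequality of (3.3) at $y=\eta$. Use Jensen's inequality on the part involving $P$, and take expectations. This yields
$$E|h-\xi/\sqrt s|^2+(K-1)E|Pb|^2\le T/s.$$
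By (A2), the first term is at least $p(\ell^2-2\ell)+p/s$. Hence
$$\frac{E|Pb|^2}p\le\frac{2\ell-\ell^2}{K-1}+\frac m{sp}.$$

Furthermore, (3.3) gives $|b|^2\le Kp/s$. With (A2), this shows that $\ell$ stays bounded. Since $b'\eta=(Pb)'g+b'(\eta-g)$, we obtain
$$\gamma\ell\le\Big\{\frac{2\ell-\ell^2}{K-1}+\frac m{sp}\Big\}^{1/2}+\Big(\frac{2KB_p}{smp}\Big)^{1/2}.$$
Along any sequence of catalogues, every positive limit point $\ell_\infty$ of $\ell$ thus satisfies $(K-1)\gamma^2\ell_\infty^2\le2\ell_\infty-\ell_\infty^2$. Equivalently,
$$\ell_\infty\le\frac2{1+(K-1)\gamma^2}=\lambda.$$
Since $T/p\to1$, (A3) gives $\liminf C(\mathcal K_p,B_p)\ge(1-\lambda)_+^2$. □
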